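# Proportionally Unbiased Regression under an Unknown Gaussian Graph, with an Application to Portfolio Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Graphical least squares estimates a coefficient vector $\beta$ without bias from fewer observations $N$ than covariates $v$, provided the conditional independence graph of the covariates is known. This paper asks what survives when the graph is unknown. For centred Gaussian covariates with covariance $\Sigma$, the direction of $\beta$ survives. Let $2\le k<v$. A single estimator can have expectation $c(\Sigma)\beta$, with a scalar $c(\Sigma)>0$, under all decomposable graphs with cliques of size at most $k$ if and only if $N>k$. Whatever the value of $v$, this is one observation more than is needed when the graph is known. For an arbitrary class of graphs, the threshold is the largest generic completion rank in the class, or one more. Likewise, $k+2$ Gaussian return vectors with mean $\mu$ give a portfolio rule whose expected holdings are a positive multiple of $\Sigma^{-1}\mu$ under all these decomposable graphs. The estimators come from a Noetherian argument and are not in closed form. They also have an unavoidable cost. If $k\ge3$ and $N<v$, the scalar cannot be constant, and with unit error variance each rescaled coordinate has variance at least $N^{-1}2^{\lfloor (v-1)/(4N)\rfloor}$ at $\beta=0$, $\Sigma=I$.

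**Keywords:** Graphical Least Squares; Unknown Graph; Unbiased Estimation; Tangency Portfolio; Differential Operators.

## 1 Introduction

### 1.1 Portfolio selection and graphical least squares

If $v$ assets have mean return $\mu$ and covariance $\Sigma$, the holdings with the largest Sharpe ratio are the positive multiples of $\Sigma^{-1}\mu$. Britten-Jones (1999) expressed the sample version of this tangency portfolio as a normalized least squares estimate in a linear model

$$y=\mathbf x\beta+\epsilon, \tag{1}$$

where $\mathbf x$ is an $N\times v$ matrix. Ordinary least squares is unavailable when $N<v$. For this case Aldahmani and Dai (2015) and Aldahmani, Dai and Zhang (2019) developed the graphical least squares estimator (GLSE). For a decomposable graph $g$ with cliques $\mathcal C$ and separators $\mathcal S$, it is

$$\hat\beta^g=\Big[\sum_{C\in\mathcal C}[(\mathbf x_C'\mathbf x_C)^{-1}]^\Gamma-\sum_{B\in\mathcal S}[(\mathbf x_B'\mathbf x_B)^{-1}]^\Gamma\Big]\mathbf x'y, \tag{2}$$

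where $[\cdot]^\Gamma$ pads a matrix with zeros. For Gaussian covariates that are Markov with respect to $g$, it is unbiased once $N$ exceeds every clique size. Their hybrid version (HGLSE) puts a ridge penalty on one large clique and keeps the other coefficients unbiased.

### 1.2 An unknown graph and its challenges

These guarantees concern a fixed, correct graph. In applications Aldahmani, Dai and Zhang (2019) choose the graph from the same data, by searching over decomposable graphs. It is therefore natural to ask whether any estimator can be unbiased over a whole search space. A portfolio is unchanged when $\beta$ is rescaled, which suggests a second question:

*Can one estimator have an expectation exactly proportional to $\beta$, whichever graph in the search space is true?*

The closest finite-sample results that we know assume a known graph. Wiesel, Eldar and Hero (2010) found the minimum variance unbiased estimator of $\Sigma^{-1}$ for a decomposable graph. Uhler (2012), Gross and Sullivant (2018) and Blekherman and Sinn (2019) studied how many observations the maximum likelihood and score matching estimators need in order to exist. With unknown sparse structure, debiased and nodewise methods give asymptotic guarantees (Zhang and Zhang, 2014; Callot et al., 2021). Without sparsity, approximating one entry of $\Sigma^{-1}$ takes a number of observations of order $v$ (Eldan, 2015).

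Estimation up to a scalar is familiar from regression with an unknown link (Li and Duan, 1989), where the guarantee is consistency. Some relaxation of this kind is needed for portfolios, since the normalized tangency weights have no unbiased estimator (Schmid and Zabolotskyy, 2008).

### 1.3 The new results and paper structure

For Gaussian covariates, we show that the second question has a positive answer under exactly the sample size condition of the GLSE: $N$ must exceed the largest clique size in the search space. The estimator does not select a graph. Its expectation is proportional to $\beta$ under all the candidates at once, although every pair of variables is an edge of some candidate. Exact unbiasedness, in contrast, is impossible for $N<v$ as soon as cliques of size three are allowed.

Section 2 gives the notation and the basic idea. Section 3 presents the estimator and the portfolio rule. Section 4 determines the sample size threshold, treats the search space of the HGLSE, and bounds the variance from below. Section 5 concludes, and the longer proofs are in the appendices.

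## 2 Preliminaries

### 2.1 Notation

Graphs are undirected, with vertex set $V=\{1,\dots,v\}$. We use the terminology of Lauritzen (1996). Write $\mathbf x_j$ for column $j$ of $\mathbf x$, and put $S=\mathbf x'\mathbf x$ and $S_U=\mathbf x_U'\mathbf x_U$ for $U\subset V$.

For a graph $g$, let $L_g$ be the space of symmetric matrices that vanish off the diagonal and the edges of $g$. Let $S_g$ be the list of diagonal and edge entries of $S$. For a nonempty class $\mathcal G$ of graphs, put

$$\mathcal M(\mathcal G)=\{\Sigma\succ0:\ \Sigma^{-1}\in L_g\text{ for some }g\in\mathcal G\}.$$

The class of all decomposable graphs whose cliques have at most $k$ vertices is denoted by $\mathcal G_k$.

**Condition 2.1.** *In model (1), the rows of $\mathbf x$ are independent $\mathcal N(0,\Sigma)$ vectors, and $\epsilon\sim \mathcal N(0,I_N)$ is independent of $\mathbf x$. The parameters $\beta\in\mathbb R^v$ and $\Sigma\in\mathcal M(\mathcal G)$ are unknown.*

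Taking the error law as known only strengthens the negative results. The positive results use only $E(\epsilon\mid\mathbf x)=0$ and a finite error variance.

**Definition 2.1.** An estimator $\hat\beta$ is *proportionally unbiased over $\mathcal G$* if, for all $\beta$ and all $\Sigma\in\mathcal M(\mathcal G)$, it is integrable and

$$E(\hat\beta)=c(\Sigma)\beta,\qquad c(\Sigma)>0,$$

where the scalar $c(\Sigma)$ does not depend on $\beta$. The least $N$ for which such an estimator exists is denoted by $N^*(\mathcal G)$.

Let $r(g)$ be the least $n$ for which some $n\times v$ matrix $u$ satisfies $u\Omega\neq0$ for every nonzero $\Omega\in L_g$. The derivative of $u\mapsto(u'u)_g$ has adjoint $\Omega\mapsto2u\Omega$, so $r(g)$ is also the least $n$ for which this derivative is onto at some point. This is the generic completion rank of $g$, called its rank by Gross and Sullivant (2018). Put $r(\mathcal G)=\max_{g\in\mathcal G}r(g)$. The following facts are known, and we include the short proof.

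**Lemma 2.1.** *If $g$ is decomposable, $r(g)$ is its largest clique size. If $g$ has maximum degree $\Delta$, then $r(g)\le\Delta+1$.*

*Proof.* Suppose that $u$ has fewer rows than a clique has vertices. Then $uw=0$ for some $w\ne0$ supported on that clique, and $\Omega=ww'\in L_g$ satisfies $u\Omega=0$.

For the upper bounds, let $n$ be the largest clique size, or $\Delta+1$, respectively. Every induced subgraph has a vertex of degree less than $n$ (in the decomposable case, a simplicial vertex). Apply this to the indices of the nonzero columns of a nonzero $\Omega\in L_g$. Some nonzero column of $\Omega$ then has at most $n$ nonzero entries. Hence $u\Omega\ne0$ if any $n$ or fewer columns of $u$ are linearly independent. □

### 2.2 Basic idea

Split $\mathbf x$ into its first $N-1$ rows $u$ and its last row $z'$, and let $p(u,z)$ be their joint density. Since $E(y_N\mid\mathbf x)=z'\beta$, consider the identity

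$$\frac{\partial}{\partial z_l}\big\{z'\beta\;p(u,z)\big\}\Big|_{z=0}=\beta_l\,p(u,0). \tag{3}$$

The factor $p(u,0)$ is the same for every $l$, and (3) holds for every $\Sigma$. However, a derivative on the null set $\{z=0\}$ is not an expectation, and smoothing it with a kernel introduces a bias.

Under a graph $g$, the density depends on the data only through $S_g$. If $u$ has at least $r(g)$ rows, a small change in $z$ can be compensated by a change in $u$. Thus $p$ satisfies a first-order differential equation, which depends on $g$. We show that these equations have a common consequence of higher order, valid for every graph in the class. Integrating that single equation by parts turns (3) into an exact expectation.

## 3 The proportionally unbiased estimator

### 3.1 The general form

Let $u\in\mathbb R^d$ and $z\in\mathbb R^v$. Consider finitely many polynomial maps

$$\Phi_s(u,z)=A_s(u)+B_s(z),\qquad s=1,\dots,m.$$

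Let $\mathcal F$ be the linear span of the functions $\lambda(z)F(\Phi_s(u,z))$, where $\lambda\in\{1,z_1,\dots,z_v\}$, $1\le s\le m$, and $F$ is any smooth function.

**Condition 3.1.** *For each $s$, the derivative of $A_s$ is onto at some point.*

**Proposition 3.1.** *Under Condition 3.1, there is a nonempty open set $O\subset\mathbb R^d$ with the following property. For every $\rho\in C_c^\infty(O)$ and $l\in V$, there is a bounded Borel function $\psi_l$ of compact support such that*

$$\iint\psi_l(u,z)f(u,z)\,du\,dz=\int\rho(u)\,\frac{\partial f}{\partial z_l}(u,0)\,du\qquad\text{for all }f\in\mathcal F. \tag{4}$$

*Proof.* See Appendix A. □

**Theorem 3.1.** *Assume Condition 2.1 and $N>r(\mathcal G)$. There is a bounded function $\psi:\mathbb R^{N\times v}\to\mathbb R^v$ of compact support, depending only on $\mathcal G$ and $N$, such that*

$$\hat\beta=\psi(\mathbf x)\,y_N$$

*is proportionally unbiased over $\mathcal G$. Moreover, $\psi_1(\mathbf x)x_{N1}$ is an unbiased estimator of the scalar $c(\Sigma)$.*

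*Proof.* For $g\in\mathcal G$, take $\Phi_g(u,z)=(u'u)_g+(zz')_g$. Condition 3.1 holds because $N-1\ge r(g)$. If $\Sigma^{-1}\in L_g$, the density $p$ is a smooth function of $\Phi_g$, so $z_jp\in\mathcal F$ for every $j$.

Fix a nonnegative $\rho\in C_c^\infty(O)$ that is not identically zero, and let $\psi=(\psi_1,\dots,\psi_v)'$. Applying (4) to $f=z_jp$ gives

$$E\{\psi_l(\mathbf x)z_j\}=\delta_{lj}\,c(\Sigma),\qquad c(\Sigma)=\int\rho(u)\,p(u,0)\,du>0.$$

Therefore $E(\hat\beta)=E\{\psi(\mathbf x)z'\}\beta=c(\Sigma)\beta$. □

**Remark 1.** Decomposability is not needed. For any $v$, one estimator based on $\Delta+2$ observations serves all graphs of maximum degree $\Delta$. One estimator based on five observations serves all planar graphs, since these have $r(g)\le4$ (Gross and Sullivant, 2018, proof of Corollary 3.11).

### 3.2 The portfolio rule

In the Britten-Jones regression the response is constant and the returns are not centred, so Condition 2.1 does not apply. Proposition 3.1 handles this case directly.

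**Theorem 3.2.** *Let the rows of $\mathbf x$ be independent $\mathcal N(\mu,\Sigma)$ vectors, and let $N\ge r(\mathcal G)+2$. There is a bounded rule $\hat w(\mathbf x)\in\mathbb R^v$ such that, for all $\mu\in\mathbb R^v$ and $\Sigma\in\mathcal M(\mathcal G)$,*

$$E(\hat w)=c(\mu,\Sigma)\,\Sigma^{-1}\mu,\qquad c(\mu,\Sigma)>0.$$

*In particular, $k+2$ observations suffice for $\mathcal G_k$.*

*Proof.* Take $A_g(u)=((u'u)_g,\,u'\mathbf 1)$ and $B_g(z)=((zz')_g,\,z)$. The derivative of $A_g$ has adjoint $(\Omega,b)\mapsto2u\Omega+\mathbf 1b'$. Choose $u$ with last row zero and with its other $N-2$ rows as in the definition of $r(g)$. If $2u\Omega+\mathbf 1b'=0$, the last row gives $b=0$, and then $\Omega=0$. So Condition 3.1 holds.

When $\Sigma^{-1}\in L_g$, the density $p$ is a smooth function of $\Phi_g$, and $\nabla_zp(u,0)=p(u,0)\Sigma^{-1}\mu$. Choose $\rho$ as before, put $\hat w=\psi$, and apply (4) to $f=p$. □

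Whenever $\mathbf 1'\Sigma^{-1}\mu>0$, normalizing the expected holdings therefore gives exactly the tangency weights.

## 4 The limits of graph structure selection

Condition 2.1 is assumed throughout this section. The lower bounds apply to all estimators, linear or not, and hence to every rule that first selects a graph and then fits it.

### 4.1 The sample size threshold

**Theorem 4.1.**

*(a) For every class $\mathcal G$, $\;r(\mathcal G)\le N^*(\mathcal G)\le r(\mathcal G)+1$.*

*(b) For a single decomposable graph $g$ with largest clique size $k$, $\;N^*(\{g\})=k$.*

*(c) If $2\le k<v$, then $N^*(\mathcal G_k)=k+1$.*

*Proof.* See Appendix B. □

By (a), ignorance of the graph costs at most one observation beyond the hardest single graph in the class. By (b) and (c), the cost for $\mathcal G_k$ is exactly one.

### 4.2 The search space of the hybrid estimator

The lower bound in Theorem 4.1(c) is a case of the following result, which concerns a single coefficient.

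**Theorem 4.2.** *Let $U\subset V$ have $N$ elements, and let $i\notin U$. Suppose that for each $l\in U$, some graph in $\mathcal G$ has $U$ complete and contains the edge $\{i,l\}$. If an integrable statistic $T$ satisfies $E(T)=c(\Sigma)\beta_i$ throughout the model, for some real function $c$, then $c(I)=0$.*

*Proof.* See Appendix B. □

**Remark 2.** The HGLSE fixes a penalized clique $C^*$ and searches over decomposable graphs whose other cliques have fewer than $N$ vertices. Suppose that $|C^*|\ge N\ge3$ and $i\notin C^*$. The search space contains every graph formed by $C^*$ and one further edge from $i$ into $C^*$. Hence no estimator of $\beta_i$ is unbiased over that space, even up to a positive scalar. This is consistent with the partial unbiasedness of the HGLSE for a given correct graph, but no selection rule can extend that property to the whole search space.

### 4.3 Bias and variance

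Write $E_0$ and $\operatorname{Var}_0$ for the mean and variance at $\beta=0$, $\Sigma=I$.

**Condition 4.1.** *Every graph of maximum degree at most two is a subgraph of a member of $\mathcal G$.*

This holds for $\mathcal G_k$ when $k\ge3$. Indeed, such a graph is a disjoint union of paths and cycles, and each cycle can be triangulated by joining one of its vertices to all the others.

**Theorem 4.3.** *Assume Condition 4.1 and $N<v$. Let $T$ be an integrable statistic with $E(T)=c(\Sigma)\beta_i$ throughout the model, where $c(I)\ne0$. Then:*

*(a) The function $c$ is not constant. In particular, $\beta_i$ has no unbiased estimator.*

*(b) The variance satisfies*

$$\operatorname{Var}_0\{T/c(I)\}\ \ge\ N^{-1}\,2^{\lfloor (v-1)/(4N)\rfloor}.$$

*Proof.* See Appendix B. □

For comparison, suppose that the graph is known, that $i$ lies in only one clique $C$, and that $N\ge|C|+2$. Then $\operatorname{Var}_0(\hat\beta_i^g)=1/(N-|C|-1)$, whatever the value of $v$.

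## 5 Conclusion

For Gaussian covariates, the condition that $N$ exceed every clique size has a second meaning. It is exactly the condition under which the direction of $\beta$ can be estimated without bias over $\mathcal G_k$, for $2\le k<v$, with no knowledge of the graph. When $k\ge3$ and $N<v$, the scale is lost, and the variance at the null model is at least exponential in $v/N$. Thus Theorems 3.1 and 3.2 settle existence, while Theorem 4.3 shows that no estimator of this kind for $\beta$ can be precise when $v$ is much larger than $N$.

We have not determined the smallest attainable variance, or whether $k+2$ observations are necessary in Theorem 3.2. Theorem 4.3 also leaves open whether exact unbiasedness is possible with $N<v$ over all forests.

## A Proof of Proposition 3.1

Two classical ideas enter the proof. Step 1 is modelled on the closure of holonomic functions under addition (Zeilberger, 1990). Step 2 is the mechanism behind boundary traces of solutions of non-characteristic equations (Hörmander, 1963). The use of Noetherian algebra in unbiased estimation goes back at least to Kagan and Palamodov (1967).

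*Proof.* For each $s$, choose a maximal minor of the derivative $DA_s$ that is not identically zero. Let $q(u)$ be the product of these minors, and put $O=\{u:q(u)\ne0\}$.

Let $R=\mathbb R[u,z,1/q]$, and let $\mathcal D$ be the ring of finite sums

$$\sum_\alpha a_\alpha(u,z)\,\partial_u^\alpha,\qquad a_\alpha\in R.$$

These operators differentiate only in $u$. Filter $\mathcal D$ by order. The associated graded ring is a polynomial ring in $d$ variables over $R$, which is Noetherian by Hilbert's basis theorem. A ring with a nonnegative filtration and a Noetherian graded ring is left Noetherian (McConnell and Robson, 2001, Section 1.6). Hence every increasing chain of left submodules of $\mathcal D^M$ stabilizes, for any finite $M$.

**Step 1: a common differential equation.** Fix one coordinate $t$ of $z$. By Cramer's rule, there is $w_s\in R^d$ with $DA_s(u)\,w_s=\partial_tB_s(z)$. Put $W_s=w_s\cdot\nabla_u\in\mathcal D$. For every function $h=F\circ\Phi_s$, the chain rule gives

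$$\partial_th=W_sh\qquad\text{on }O\times\mathbb R^v.$$

For $Q\in\mathcal D$, let $\dot Q$ be the operator obtained by differentiating the coefficients of $Q$ in $t$. Then $\partial_t(Qh)=(\dot Q+QW_s)h$. Define

$$Q_0^{s,\lambda}=\lambda,\qquad Q_{j+1}^{s,\lambda}=\dot Q_j^{s,\lambda}+Q_j^{s,\lambda}W_s .$$

These operators do not depend on $F$, and $\partial_t^j(\lambda h)=Q_j^{s,\lambda}h$ for all $j$.

Collect them into vectors $Q_j=(Q_j^{s,\lambda})_{s,\lambda}\in\mathcal D^{m(v+1)}$. The left submodules generated by $Q_0,\dots,Q_j$ form an increasing chain. So there are $\nu\ge2$ and $P_0,\dots,P_{\nu-1}\in\mathcal D$ with $Q_\nu=\sum_{j<\nu}P_jQ_j$. The same $P_j$ serve every component $(s,\lambda)$. Therefore

$$\partial_t^\nu f=\sum_{j<\nu}P_j\,\partial_t^jf\qquad\text{on }O\times\mathbb R^v,\quad\text{for all }f\in\mathcal F. \tag{5}$$

**Step 2: freeing one coordinate.** We claim that for $a\in\{0,1\}$ and $\phi\in C_c^\infty(O\times\mathbb R^v)$, there is $\tilde\phi\in C_c^\infty(O\times\mathbb R^v)$ such that

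$$\int(\phi\,\partial_t^af)\big|_{t=0}\,du=\int_0^\infty\!\!\int\tilde\phi\,f\,du\,dt \tag{6}$$

for all $f\in\mathcal F$ and all values of the other coordinates of $z$.

Put $e=\nu-1-a\ge0$. Multiply (5) by $t^e\phi$ and integrate over $u\in O$ and $t>0$. Let $P_j^*$ be the formal adjoint of $P_j$ in $u$, which commutes with multiplication by $t^e$. Integration by parts in $u$ gives

$$\sum_{j=0}^{\nu}\int_0^\infty\!\!\int\zeta_j\,\partial_t^jf\,du\,dt=0,\qquad \zeta_\nu=t^e\phi,\quad \zeta_j=-t^eP_j^*\phi\ \ (j<\nu).$$

Now use

$$\int_0^\infty\zeta_j\,\partial_t^jf\,dt=(-1)^j\int_0^\infty(\partial_t^j\zeta_j)f\,dt-\sum_{b=0}^{j-1}(-1)^b\big(\partial_t^b\zeta_j\;\partial_t^{j-1-b}f\big)\big|_{t=0}.$$

Each $\zeta_j$ contains the factor $t^e$, so the boundary terms with $b<e$ vanish. In the remaining terms, $f$ is differentiated $j-1-b\le a$ times. Equality holds only for $j=\nu$ and $b=e$, and that term is

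$$(-1)^{e+1}e!\,(\phi\,\partial_t^af)\big|_{t=0}.$$

For $a=0$ there is no other boundary term, which proves (6). For $a=1$, the other boundary terms have the form $(\phi_1f)|_{t=0}$, where $\phi_1\in C_c^\infty(O\times\mathbb R^v)$ does not depend on $f$. The case $a=0$ converts their integrals into the required form. This proves the claim.

**Step 3: freeing all coordinates.** Take $\phi(u,z)=\rho(u)\kappa(z)$, where $\kappa\in C_c^\infty(\mathbb R^v)$ and $\kappa(0)=1$. Apply (6) with $t=z_l$, $a=1$, and the other coordinates of $z$ equal to zero. The right side of (4) becomes an integral of $\tilde\phi f$ over $u$ and $z_l>0$.

Next apply (6), with $a=0$, to $\tilde\phi$ and a second coordinate. The identity holds for every value of $z_l$, so it can be integrated over $z_l>0$. Continue through the remaining coordinates. After $v$ applications, the right side of (4) is the integral of $\phi_2f$ over $O\times(0,\infty)^v$, where $\phi_2\in C_c^\infty(O\times\mathbb R^v)$ does not depend on $f$. Take $\psi_l$ to be $\phi_2$ times the indicator of that set. □

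## B Proofs of Theorems 4.1–4.3

Call a polynomial in the entries of $S$ *admissible* if each of its monomials involves only entries of $S_g$ for some $g\in\mathcal G$. The graph may vary from one monomial to another.

**Lemma B.1.** *Let $T$ be integrable with $E(T)=c(\Sigma)\beta_i$ throughout the model, and put $\theta=T\,\mathbf x_i'y$.*

*(i) We have $E_0(\theta)=c(I)$. If $c$ is constant, then $E_0(\theta h)=c\,E_0(h)$ for all admissible $h$.*

*(ii) If $h_1,\dots,h_v$ are admissible and $\sum_jh_j\mathbf x_j=0$ almost surely, then $E_0(\theta h_i)=0$.*

*(iii) Let $Z$ be a sublist of $S_g$ for some $g\in\mathcal G$, and let $D(Z)$ be a polynomial that is almost surely nonzero. If $E_0\{\theta D(Z)h(Z)\}=0$ for every polynomial $h$, then $c(I)=0$.*

*Proof.* Fix $g\in\mathcal G$ and $j\in V$, and let $e_j$ be the $j$th unit vector. Consider the open set of $(\Omega,t)\in L_g\times\mathbb R$ for which $K=I-2\Omega-t^2e_je_j'$ is positive definite. The likelihood ratio of $(\beta,\Sigma)=(te_j,K^{-1})$ to $(0,I)$ is

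$$(\det K)^{N/2}\exp\{\operatorname{tr}(\Omega S)+t\,\mathbf x_j'y\}.$$

Hence

$$E_0\big[T\exp\{\operatorname{tr}(\Omega S)+t\,\mathbf x_j'y\}\big]=t\,\delta_{ij}\,c(K^{-1})(\det K)^{-N/2}. \tag{7}$$

The left side is a Laplace transform that converges absolutely on an open set containing the origin. It is therefore analytic and can be differentiated under the expectation.

Taking $j=i$ and a fixed $t\ne0$ shows that $c(K^{-1})$ is continuous in $K\in L_g$. Differentiating (7) at $t=0$ then gives, for small $\Omega$,

$$E_0\{T\,\mathbf x_j'y\;e^{\operatorname{tr}(\Omega S)}\}=\delta_{ij}\,c\big((I-2\Omega)^{-1}\big)\,E_0\{e^{\operatorname{tr}(\Omega S)}\}.$$

For $j=i$, evaluation and differentiation at $\Omega=0$ give (i).

For $j\ne i$, differentiation gives $E_0(T\,\mathbf x_j'y\;h)=0$ for every admissible $h$. Multiplying $\sum_jh_j\mathbf x_j'y=0$ by $T$ and taking expectations gives (ii).

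For (iii), the transform $E_0\{\theta D(Z)e^{s'Z}\}$ converges absolutely near $s=0$, and all its derivatives vanish there. By uniqueness of Laplace transforms, $D(Z)E_0(\theta\mid Z)=0$ almost surely. Thus $c(I)=E_0(\theta)=0$. □

We also use Cramer's rule. If $|U|=N$ and $i\notin U$, then $\mathbf x_U$ is almost surely invertible, and

$$\det(S_U)\,\mathbf x_i=\sum_{j\in U}d_j\,\mathbf x_j, \tag{8}$$

where $d_j$ is the determinant of $S_U$ with column $j$ replaced by $(S_{li})_{l\in U}$.

### B.1 Proof of Theorem 4.2

*Proof.* Each monomial of $d_j$ is a product of entries of $S_U$ and one entry $S_{li}$ with $l\in U$. Hence $d_jh(S_U)$ and $\det(S_U)h(S_U)$ are admissible for every polynomial $h$. Multiply (8) by $h(S_U)$ and apply Lemma B.1(ii) to obtain

$$E_0\{\theta\det(S_U)h(S_U)\}=0.$$

Lemma B.1(iii) gives $c(I)=0$. □

### B.2 Proof of Theorem 4.1

*Proof.* (a) The upper bound is Theorem 3.1. For the lower bound we use a standard device from rigidity theory (Connelly, 2005), where the gradient of a polynomial relation is known as a stress.

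Suppose that $N<r(g)$ for some $g\in\mathcal G$. The derivative of $\mathbf x\mapsto S_g$ is nowhere onto, so the components of this map are algebraically dependent. Choose a nonzero polynomial $F$ of least degree with $F(S_g)=0$ for all $\mathbf x$. Define $H(S_g)\in L_g$ by

$$H_{jj}=2\,\partial F/\partial S_{jj},\qquad H_{jl}=\partial F/\partial S_{jl}\ \text{ on edges.}$$

Differentiating $F(S_g)=0$ in $\mathbf x_l$ gives $\sum_jH_{jl}\mathbf x_j=0$ for every $l$.

Some entry $H_{il}$ is a nonzero polynomial. Its degree is less than that of $F$, so it does not vanish identically as a function of $\mathbf x$, and it is therefore almost surely nonzero. Suppose that $\hat\beta$ is proportionally unbiased, and take $T=\hat\beta_i$. Lemma B.1(ii) gives $E_0\{\theta H_{il}h(S_g)\}=0$ for every polynomial $h$. Lemma B.1(iii) then gives $c(I)=0$, a contradiction.

(b) The lower bound follows from (a) and Lemma 2.1. For the upper bound, let $N=k$ and $\chi=\prod_{C\in\mathcal C}\det S_C$, which is almost surely positive. We show that $\chi\hat\beta^g$ is proportionally unbiased with $c(\Sigma)=E(\chi)$.

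The matrix $\det(S_C)S_C^{-1}$ is polynomial, and $\|S_B^{-1}\|\le\|S_C^{-1}\|$ for $B\subset C$. So all the terms below are integrable, and the term involving $\epsilon$ has mean zero.

Fix $j$, and root a junction tree of $g$ at a clique $C_1$ containing $j$. For every other clique $C_a$, let $B_a$ be the separator between it and its parent, and put

$$M_a=\big([S_{C_a}^{-1}]^\Gamma-[S_{B_a}^{-1}]^\Gamma\big)\mathbf x'.$$

The coefficient of $\beta_j$ in (2) is $e_j+\sum_{a\ge2}M_a\mathbf x_j$. Let $\Pi_a$ be the orthogonal projection onto the span of $\mathbf x_{B_a}$. Since $M_a\mathbf x_{B_a}=0$, we have $M_a\Pi_a=0$.

Apply the reflection $2\Pi_a-I$ to all the columns on the root side of the separator $B_a$. This fixes $\mathbf x_{C_a}$ and preserves both $S_g$ and Lebesgue measure. It therefore preserves $\chi$, $M_a$ and the law of $\mathbf x$. It changes $M_a\mathbf x_j$ into $-M_a\mathbf x_j$. Hence $E(\chi M_a\mathbf x_j)=0$, and $E(\chi\hat\beta^g)=E(\chi)\beta$.

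(c) By Lemma 2.1, $r(\mathcal G_k)=k$, so $k+1$ observations suffice. If $N\le k<v$, choose $U$ with $|U|=N$ and $i\notin U$. The graph formed by the complete set $U$ and one edge $\{i,l\}$ is decomposable, with cliques of size at most $\max(N,2)\le k$. Theorem 4.2 applies and rules out a proportionally unbiased estimator. □

### B.3 Proof of Theorem 4.3

*Proof.* Let $U_1,\dots,U_n$ be disjoint $N$-element subsets of $V\setminus\{i\}$, with $n\ge1$. Multiply (8), with $U=U_1$, by $\prod_{a\ge2}\det S_{U_a}$. A monomial of a determinant uses each row index once and each column index once. So every monomial in the resulting coefficients involves a graph of maximum degree at most two, and is admissible by Condition 4.1. Lemma B.1(ii) gives

$$E_0\Big\{\theta\prod_{a=1}^n\det S_{U_a}\Big\}=0. \tag{9}$$

(a) Since $N<v$, we may take $n=1$. If $c$ were constant, Lemma B.1(i) would make the left side of (9) equal to $c\,E_0(\det S_{U_1})=c\,N!$, which is not zero.

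(b) Put $J=\lfloor(v-1)/(4N)\rfloor$. Choose disjoint sets $V_1,\dots,V_J\subset V\setminus\{i\}$, each of size $4N$. By the Cauchy–Binet formula,

$$D_a:=\det(\mathbf x_{V_a}\mathbf x_{V_a}')=\sum_{U\subset V_a,\ |U|=N}\det S_U .$$

Expanding the product and using (9) and Lemma B.1(i), we obtain, for every real $\gamma$,

$$c(I)=E_0\Big\{T\,\mathbf x_i'y\prod_{a=1}^J(1-\gamma D_a)\Big\}. \tag{10}$$

At $\beta=0$, $\Sigma=I$, the variables $\mathbf x_i'y,D_1,\dots,D_J$ are independent, and $E_0\{(\mathbf x_i'y)^2\}=N$. Each $D_a$ is distributed as a product of independent chi-squared variables with $3N+1,\dots,4N$ degrees of freedom. Therefore

$$\frac{(E_0D_a)^2}{E_0(D_a^2)}=\prod_{b=3N+1}^{4N}\frac b{b+2}=\frac{(3N+1)(3N+2)}{(4N+1)(4N+2)}>\frac12 .$$

With $\gamma=E_0(D_a)/E_0(D_a^2)$, it follows that $E_0\{(1-\gamma D_a)^2\}<1/2$. The Cauchy–Schwarz inequality applied to (10) now gives

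$$c(I)^2\le E_0(T^2)\,N\,2^{-J}.$$

Since $E_0(T)=0$, this is the stated bound. □
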